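# The Cost of Approximate Dec-POMDP Solving under Mixing: Sliding Windows Are Worst-Case Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Long-horizon Dec-POMDPs can be approximated from below by sliding window policies and from above by periodically revealing the state. We study the cost of closing the gap to $\varepsilon$ per stage when the dynamics are mixing. A window and a period of length $O(1/\varepsilon)$ suffice, which gives $2^{O(1/\varepsilon)}$ clusters of histories. Our main result is a matching lower bound for all ways of compressing histories: on one fixed two-agent Dec-POMDP, every $\varepsilon$-optimal policy needs $2^{\Omega(1/\varepsilon)}$ clusters. We also give a fixed four-agent Dec-POMDP whose optimal reward per stage cannot be approximated in time $O(2^{\varepsilon^{-c}})$, for some $c>0$. This needs no complexity assumption. In both models, the next state is independent of the current state given the joint action. For a single agent, that condition makes the last action and observation a sufficient statistic.

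## 1 Introduction

In a decentralized partially observable Markov decision process (Dec-POMDP), several agents maximize a common reward using only their own observations. Computing optimal or near-optimal policies is NEXP-hard [Bernstein et al., 2002; Rabinovich et al., 2003]. Nevertheless, Koops et al. [2024] obtain close lower and upper bounds on several benchmarks with long horizons. This paper asks how fast such bounds converge, and whether other methods could converge faster.

**Lower bounds from short memory.** Koops et al. search over policies that depend on the last $k$ observations. They leave other clusterings of histories as a direction for research. For one agent and mixing dynamics, the loss of an action-observation window decays geometrically in $k$, so polynomially many clusters in $1/\varepsilon$ suffice. One may hope that a good clustering achieves the same for several agents.

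**Upper bounds from extra information.** Their upper bounds reveal the state every $r$ stages. Each revelation can add a constant to the value, so the error per stage can be of order $1/r$. One may hope to do much better by revealing only old states, which a mixing process has forgotten, or by using a different algorithm.

We show that the first hope fails completely, and that no method for the second converges at geometric speed. There are four technical ingredients (TIs).

**Technical ingredient 1: Robust blocks.** Under mixing, the optimal policy for the best initial state loses only a constant when started anywhere else. Repeating it in blocks gives a gap of $O(1/r)$ per stage. This is the elementary half of our results.

**Technical ingredient 2: Borrowing the agents' memory.** An environment that forgets its state after one stage can still run a program with unbounded memory. It gives two agents secret shares of each memory cell and asks for them back later. Fingerprints catch a false answer with constant probability.

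**Technical ingredient 3: Recovering from corruption.** By TI1, the agents can always replace this memory by a fictitious one at a bounded cost. We design a program that, from any corrupted memory, builds a balanced tree on $\Omega(n)$ new cells within $n$ stages. It then asks for a uniformly random leaf. An agent with $o(n)$ bits of memory therefore pays a constant every $n$ stages.

**Technical ingredient 4: Hard digits.** A second program runs infinitely many two-prover games, at rapidly decreasing rates. Their values can be read from the digits of the optimal reward per stage. The games are scheduled so that corrupting all of them at once earns less than it costs.

**Contributions.** For a fixed mixing Dec-POMDP and an error of $\varepsilon$ per stage, we prove the following.

1. Sliding windows and periodic revelation close the gap with $2^{O(1/\varepsilon)}$ clusters (Theorem 1).
2. On one model, every incremental clustering needs $2^{\Omega(1/\varepsilon)}$ clusters (Theorem 2). This covers randomized and stage-dependent finite-state controllers.
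3. On another model, no algorithm runs in time $O(2^{\varepsilon^{-c}})$, and revealing states with delay $d$ overestimates the reward per stage by at least $d^{-C}$ (Theorem 3).

### Related Work

Incremental clustering is due to Oliehoek et al. [2009]. Oliehoek et al. [2008] study upper bounds from delayed communication. The hardness results of Bernstein et al. [2002] and Rabinovich et al. [2003] let the model grow with the input and do not assume mixing. Here the model is fixed and only the precision varies.

For POMDPs, geometric error bounds for windows follow from filter stability [Kara and Yüksel, 2022; Golowich et al., 2023; Jordan and Kamgarpour, 2026]. Kutay et al. [2026] study the trade-off between memory and performance for one agent. Multi-agent results in this direction assume more, such as information sharing [Liu and Zhang, 2023], or strategy-independent beliefs that also forget private information [Sang and Maheshwari, 2026]. Our results show that mixing of the state cannot replace such assumptions.

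TI2 builds on known ideas. Finite-state verifiers can store their memory with two provers [Condon and Lipton, 1989; Feige and Shamir, 1992]. Secret-sharing a state between steps is standard in secure computation [Goldreich, 2004]. Authenticating linked memory goes back to Merkle [1987] and Blum et al. [1994]. The new difficulty is that a detected lie costs only a constant and play continues afterwards. Encoding hard problems in the digits of one number, as in TI4, follows work on ground state energy densities [Aharonov and Irani, 2022; Watson and Cubitt, 2022].

## 2 Problem Statement

A *Dec-POMDP* has finite sets of agents, states, local actions and local observations $\mathcal O_i$. The state $s^0$ is drawn from a belief $b$. At stage $t$, the joint action $\mathbf a^t$ earns $R(s^t,\mathbf a^t)$. Then $s^{t+1}$ is drawn from $T(\cdot\mid s^t,\mathbf a^t)$, and a joint observation is drawn from $\Pr(\cdot\mid\mathbf a^t,s^{t+1})$.

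A *policy* $\pi$ maps each agent's local observation histories to its actions. Its expected total reward over $h$ stages is $V_\pi(b,h)$, and $V^*(h)=\max_\pi V_\pi(b,h)$. We write $\rho=\max R-\min R$. Logarithms are binary.

**Definition 1.** For $\delta\in(0,1]$, a Dec-POMDP is *$\delta$-mixing* if
$$T(s'\mid s,\mathbf a)\ge\delta\,T(s'\mid\tilde s,\mathbf a)\qquad\text{for all }s,\tilde s,s',\mathbf a.$$

Every model with positive transition probabilities is $\delta$-mixing for some $\delta$. In a 1-mixing model, $T$ does not depend on $s$. With one agent, the belief is then a function of the last action and observation, so the problem is a finite MDP.

**Definition 2.** An *incremental clustering* for agent $i$ consists of a partition of $\mathcal O_i^t$ for each $t$, such that histories in one cluster remain in one cluster when the same observation is appended. A policy *has $K$ clusters for agent $i$* if that agent's action is constant on the clusters of an incremental clustering with at most $K$ clusters per stage.

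Such a local policy is a deterministic controller with $K$ nodes, whose rules may depend on the stage and the horizon. Fixing the random bits of randomized controllers, including shared bits, gives controllers of this kind. Our lower bound therefore applies to them too.

**Bounds on the value.** We consider three bounds.

- $L_k(h)$ is the best value when each action depends only on the stage and the agent's last $k$ observations. These policies have $|\mathcal O_i|^k$ clusters.
- $U_r(h)$ is the optimal value when, at stages $r,2r,\dots$, all states and joint observations so far become public.
- $W_d(h)$ is the optimal value when each state and joint observation becomes public after $d$ stages.

Comparing the available information gives $L_k(h)\le V^*(h)\le W_d(h)\le U_d(h)$.

> **Problem statement:** Fix a mixing Dec-POMDP. As $\varepsilon\to0$, how many clusters, how long a delay, and how much computation are needed to get within $\varepsilon h$ of $V^*(h)$ for long horizons $h$?

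## 3 Closing the Gap

Let $M_n$ be the largest value over $n$ stages, over all policies and initial states.

**Lemma 1.** *In a $\delta$-mixing Dec-POMDP, for each $n$ there is a policy whose value over $n$ stages is at least $M_n-\rho/\delta$ from every initial state.*

Applying this to consecutive blocks yields the following (App. A).

**Theorem 1.** *In a $\delta$-mixing Dec-POMDP, for all $r,h\ge1$,*
$$U_r(h)-L_{r-1}(h)\le\frac{\rho}{\delta}\left\lceil\frac hr\right\rceil .$$
*Moreover, there is a number $g$, the gain, with $|V^*(h)-gh|\le\rho/\delta$ for all $h$.*

For $h\le r$, the windows contain the whole history. Hence $r=\lceil2\rho/(\delta\varepsilon)\rceil$ gives a gap of at most $\varepsilon h$ for every $h$, using $2^{O(1/\varepsilon)}$ clusters.

## 4 Running Programs in a Forgetful Environment

We first define a model of computation whose memory consists of its own past configurations. We then turn its programs into 1-mixing Dec-POMDPs.

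**Definition 3.** A *linked program* has finite sets of *labels* and *secrets*, and a number $p\ge1$ of pointers. Some labels are *loading*, and some label-secret pairs are *paying*. Its run creates one *record* per stage. Record $t$ consists of a label, a secret, and $p$ pointers in $\{0,\dots,t-1\}\cup\{\bot\}$. Record 0 is fixed.

If the label of record $t$ is loading, the target of its first pointer is *fetched*. Otherwise, a fixed dummy record with pointers $\bot$ is used. Next, a *public coin* is drawn from a fixed finite rational distribution, and a fair *private coin* is drawn. Record $t+1$ is formed as follows.

- The two labels and the public coin determine the new label. They also select each new pointer from among the $2p$ available pointers and the value $t$.
- The labels, secrets, coins, and an input bit from each of two *players* determine the new secret and an output symbol for each player.

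We require that this run never fetches through $\bot$.

A linked program can use finite control, finitely many pointer variables, and immutable linked cells. To create a cell, it enters a record holding the fields and keeps a pointer to that record. To read the cell, it fetches the record. Flags in the label mark nil pointers. Each operation takes a constant number of stages. The one restriction is that secrets cannot influence labels or pointers.

To describe corrupted memory, we use *open runs*. An open run from stage $u$ starts with an arbitrary label and secret, and pointers $\bot$. Each fetch through $\bot$ returns an arbitrary label and secret, again with pointers $\bot$. The records $t\ge u$ are called *fresh*.

### The Dec-POMDP of a Program

Let $m=3p+2$. Choose a prime $q\ge4m$ large enough to embed the labels and the secrets in $\mathbb F_q$. A *ticket* $\tau\in\mathbb F_q^m$ is a label followed by a *share* in $\mathbb F_q^{m-1}$. Its *fingerprint* under a *key* $\alpha\in\mathbb F_q$ is
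$$f_\alpha(\tau)=\sum_{k=1}^m\tau_k\alpha^{k-1}.$$
Two distinct tickets have equal fingerprints for at most $q/4$ keys.

A pair of tickets *decodes* to a record. The label is that of the first ticket. The sum of the shares is read as a secret followed by $p$ *handles* in $\mathbb F_q^3$, which stand for pointers. An invalid secret is read as a fixed default.

**Actions.** There are two *keepers* and the two players. A keeper submits a *current ticket* and a *fetched ticket*. A player submits an input bit. We omit the players if the program does not use them.

**Transitions.** The next state is $s^{t+1}=(\mathbf a^t,\omega^t)$. Here $\omega^t$ consists of the two coins, a uniform key $\alpha_t$, and a uniform mask $x_t\in\mathbb F_q^{m-1}$, all drawn independently. The model is thus 1-mixing.

This state determines one program step on the decoded current and fetched records, with the dummy in place of the latter if the label is not loading. Handles are copied in place of pointers. The dummy has zero handles, and the pointer value $t$ is represented by
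$$\big(\alpha_t,\ f_{\alpha_t}(\tau_1),\ f_{\alpha_t}(\tau_2)\big),$$
where $\tau_1,\tau_2$ are the current tickets in $\mathbf a^t$. The step yields a label $\lambda$ and a vector $y\in\mathbb F_q^{m-1}$ holding the secret and handles. We say that $s^{t+1}$ *issues* this record, and issues the tickets $(\lambda,x_t)$ and $(\lambda,y-x_t)$. A special initial state issues fixed tickets for record 0.

**Observations.** Every agent sees the public coin. A keeper also sees the share in its issued ticket, but not the label. A player also sees its output.

**Rewards.** A state and joint action raise an *alarm* in any of these cases:

- **(A1)** A current ticket differs from the issued one.
- **(A2)** The issued label is loading, and the fetched tickets have different labels.
- **(A3)** The issued label is loading, the first issued handle is $(\alpha,\phi_1,\phi_2)$, and some keeper $i$ submits a fetched ticket whose fingerprint under $\alpha$ is not $\phi_i$.

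An alarm contributes $-1$ to the reward. A paying issued record contributes $1/8$.

*Honest* keepers compute all labels and pointers from the public coins and return the requested tickets. They raise no alarm, and the environment then executes the program.

### Soundness

Fix a policy, an interval $I$ of stages starting at $u$, and the states $s^0,\dots,s^u$.

**Definition 4.** The *transcript* of keeper $i$ starts with the ticket $\tau_i^u$ issued to it by $s^u$, and with pointers $\bot$. It continues by applying the label and pointer rules to the public coins. For a fetch through $\bot$, it uses the label on the fetched ticket that keeper $i$ submits. For $t>u$, the ticket $\tau_i^t$ consists of the transcript's label and the share observed at stage $t$.

Keeper $i$ *lies* at stage $t$ if its current ticket is not $\tau_i^t$, or if its transcript fetches a fresh record $w$ and its fetched ticket is not $\tau_i^w$. The interval $I$ is *clean* if it contains no lie and no alarm.

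A keeper's transcript and lies depend only on its own observations. These are independent of the keys, which leads to the next lemma (App. B).

**Lemma 2.** *If $I$ is clean, the issued records and outputs in $I$ follow an open run from $u$. Moreover, conditional on $s^0,\dots,s^u$ and on all public coins,*
$$\Pr(I\text{ is not clean})\le2\Pr(I\text{ contains an alarm}).$$

### Rounds

Both programs below are organized in the same way. A pointer variable, the *root*, points to a linked list whose cells are *registers* $0,1,2,\dots$. Registers beyond the end of the list are empty. Record 0 has a start label and a nil root.

The public coin contains a *restart bit*. A restart overrides the step, enters a start label, and clears every variable except the root. Restarts divide the stages into *rounds*. A round edits copies of cells, and *commits* by overwriting the root in one step. When its work is done, it enters an idle label, which only a restart can leave.

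Every loop is ended by public coins or counted on a scratch list created in the same round. Branches that depend on stored data are padded to equal length. Hence, in every full round of an open run, the timing depends only on that round's public coins.

## 5 A Tight Bound on the Number of Clusters

The first program has no players, secrets or payments. Its public coin consists of three independent bits: a restart bit with probability $\gamma$, a *stop bit* with probability $1/4$, and a fair *direction bit*. Each register holds at most two trees. A round proceeds as follows.

1. Walk along the registers, copying them to a scratch stack and reading one stop bit at each. The register $i$ at which the walk stops is the *level* of the round.
2. If $i=0$, create a leaf. If $i\ge1$ and register $i-1$ holds two trees, remove them and join them under a new node, with the older tree on the left. Append any new tree to register $i$, unless that register is full.
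3. If a tree was created, *probe* it: follow $i$ child pointers chosen by direction bits, and fetch the record reached.
4. Rebuild registers $i,\dots,0$ and commit.

A round that creates a tree and commits is said to *deliver* that tree at level $i$, even if register $i$ was full. In the run from record 0, register $i$ holds complete trees of height $i$, so no fetch goes through $\bot$.

The work takes at most $c_0(i+1)$ steps, where $c_0$ does not depend on $\gamma$ or $q$. We choose $1/\gamma$ to be an integer with $(1-\gamma)^{c_0}\ge8/9$, and then choose $q\ge2^{240/\gamma+6}$.

In an open run from $u$, call a tree *proper* if it is a complete binary tree of records created after $u$, whose leaves were created at strictly increasing stages from left to right.

**Lemma 3.** *Let $j\ge1$. In a keeper's transcript from any stage, the expected number of stages until the end of the first full round that delivers a proper tree of height $j$ at level $j$ is at most $60\cdot2^j/\gamma$.*

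The probe of this tree asks for one of $2^j$ independent shares. A keeper with too few clusters cannot know most of them.

**Lemma 4.** *Let $j$ be sufficiently large, and let a policy have $K\le2^{2^j}$ clusters for one of the keepers. Then every interval of $120\cdot2^j/\gamma$ stages contains an alarm with probability at least $1/16$.*

Both lemmas are proved in App. C. Given $K\ge2$, the least $j$ allowed by Lemma 4 has $2^j=O(\log K)$. Honest play has value 0 and no reward is positive. Splitting the horizon into intervals therefore gives our main result.

**Theorem 2.** *There are a two-agent 1-mixing Dec-POMDP and a constant $C$ such that, for all $h$ and $K\ge2$, every policy $\pi$ with $K$ clusters for at least one agent satisfies*
$$V^*(h)-V_\pi(b,h)\ \ge\ \frac1{16}\left\lfloor\frac{h}{C\log K}\right\rfloor .$$

If $h\ge1/\varepsilon$ and the loss is at most $\varepsilon h$, then $h/(C\log K)<17\varepsilon h$. Theorems 1 and 2 together imply:

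**Corollary 1.** *On this Dec-POMDP, for all small $\varepsilon$ and all $h\ge1/\varepsilon$, the least number of clusters that achieves loss $\varepsilon h$ is $2^{\Theta(1/\varepsilon)}$. Sliding windows attain this bound.*

## 6 The Cost of Upper Bounds

We use the following theorem of Feige and Lovász [1992], which strengthens that of Babai et al. [1991]. *Every language in NEXP has a polynomial-time randomized verifier that sends one question to each of two non-communicating provers. On members, some provers make it accept with probability 1. On non-members, all provers make it accept with probability at most $1/2$.*

**The games.** Fix $\mathcal L\in\mathrm{NEXP}$, and put $n_j=2^{\lfloor2^j/\kappa\rfloor}$ for a large integer $\kappa$. In game $G_j$, player 1 first announces *prove* or *pass*. In both cases, the referee sends the verifier's questions for the input $(j,1^{n_j})$ and collects the answers. It then draws a new secret bit, waits at least $n_j$ steps, and asks player 1 to guess the bit. After *prove*, it accepts if the verifier does. After *pass*, it accepts if the guess is right. The value of $G_j$ is
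$$v_j=\begin{cases}1&\text{if }(j,1^{n_j})\in\mathcal L,\\ 1/2&\text{otherwise.}\end{cases}$$
The referee's outputs depend only on its private coins.

We implement the referee as an oblivious Turing machine with input $j$. Its head sweeps the tape, and the sweeps are counted on a track stored in labels. The simulated tape and state are secrets. The number $N_j$ of steps, and the times of inputs and outputs, depend only on $j$. Since the verifier runs in polynomial time, we can choose $\kappa$ so that $N_j\le2^{2^j}$ for all large $j$.

**The program.** The public coin consists of a fair restart bit and an independent fair *branch bit*. Register $j$ is empty or holds a configuration of $G_j$. A round goes through phases $j=0,1,\dots$, keeping $j$ and $2^j$ in unary scratch lists. Phase $j$ has three parts.

1. *Advance.* Perform one step of $G_j$ and commit. Start the game if the register is empty, and leave it unchanged if it has halted. The step's outputs are sent upon committing. All other outputs are blank.
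2. *Close.* Wait $D_j$ stages. Copy into the secret whether $G_j$ has halted and accepted. Empty register $j$ and commit.
3. *Branch.* Read the branch bit. On heads, go to phase $j+1$. On tails, wait $D_j$ stages, enter a *pay label* for one stage, and then idle. The pay label is paying exactly when the copied verdict is acceptance.

The waits are loops over the scratch list, so that $2^j\le D_j\le D_{j+1}$. The whole phase takes $O(2^j)$ stages. The pay label comes $D_j+O(1)$ stages after the closing commit.

Let $\theta_j^{\rm adv}$, $\theta_j^{\rm cl}$ and $\theta_j^{\rm pay}$ be the probabilities that a round's coins schedule the advancing commit, the closing commit and the pay label of phase $j$. These are powers of $1/2$. Each stage restarts with probability $1/2$, so
$$\frac{\theta_j^{\rm cl}}{\theta_j^{\rm adv}}\le2^{-2^j},\qquad\frac{\theta_j^{\rm pay}}{\theta_j^{\rm cl}}\le2^{-1-2^j},\qquad\theta_j^{\rm pay}\ge2^{-O(2^j)},\qquad\frac{\theta_{j+1}^{\rm pay}}{\theta_j^{\rm pay}}\to0.\tag{1}$$
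The last ratio is at most $2^{D_j-2D_{j+1}+O(1)}$.

The next lemma says that corrupting the memory is never profitable (App. D).

**Lemma 5.** *The gain of the resulting Dec-POMDP is*
$$g=\frac18\sum_{j\ge0}\mu_jv_j,\qquad\text{where}\quad\mu_j=\frac12\,\theta_j^{\rm pay}\left(1-\frac{\theta_j^{\rm cl}}{\theta_j^{\rm adv}}\right)^{N_j-1}.$$

The weights decrease quickly enough to recover $v_j$ from $O(2^j)$ digits of $g$. Choosing $\mathcal L$ by diagonalization gives:

**Theorem 3.** *There are a four-agent 1-mixing Dec-POMDP with rational parameters and constants $c,C>0$ such that:*

1. *No deterministic algorithm, given $\varepsilon=2^{-k}$, computes $g$ to within $\varepsilon$ in time $O(2^{\varepsilon^{-c}})$.*
2. *For every $d\ge2$, $\ \liminf_{h\to\infty}\big(W_d(h)-V^*(h)\big)/h\ge d^{-C}$.*

By Theorem 1, bounds on $V^*(h)$ with gap $\varepsilon h$ at $h=1/\varepsilon$ determine $g$ to within $O(\varepsilon)$. So, for a smaller $c$, no algorithm finds such bounds in time $\mathrm{poly}(h)\cdot2^{\varepsilon^{-c}}$, whatever heuristic it uses.

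**Positive transitions.** Up to constants, Theorems 2 and 3 also hold with strictly positive transition probabilities. Fix a rational $\eta\in(0,1)$ and use states $(\tilde{\mathbf a},\omega,\sigma)$ with a sign $\sigma$. Under action $\mathbf a$, draw $\omega$ as before. With probability $\eta$ put $(\tilde{\mathbf a},\sigma)=(\mathbf a,+1)$, and otherwise draw this pair uniformly. Treat the old initial state as an extra value of $\tilde{\mathbf a}$, and form the initial belief in the same way.

Compute observations from the true action and $\omega$, and multiply the old reward in state $(\tilde{\mathbf a},\omega)$ by $\sigma$. Observations are unchanged, and the uniform branch has mean reward zero. Every policy's value is therefore multiplied by $\eta$. The same holds for the policy used in Theorem 3(2), which looks only at old values of $\omega$. All transition rows are now within total variation $\eta$ of a single distribution.

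## 7 Conclusion

For fixed mixing Dec-POMDPs, the worst-case number of clusters needed for loss $\varepsilon$ per stage is $2^{\Theta(1/\varepsilon)}$, and sliding windows attain it. Approximating the value can require time exponential in a power of $1/\varepsilon$. Both effects occur in models whose centralized version is a finite MDP.

Three questions remain. First, enumerating blocks takes time $2^{2^{O(1/\varepsilon)}}$, so the time bound is not matched. Second, our proof of Theorem 3 uses four agents. Third, our models are large and have noiseless observations. Whether independent observation noise permits faster convergence is open.

# Appendix

Appendices A to D contain the proofs for Sections 3 to 6, in that order.

## A Closing the Gap

The case $\rho=0$ is trivial. Otherwise, we rescale so that rewards lie in $[0,1]$ and $\rho=1$.

**Proof of Lemma 1.** Let $\pi$ and $s^*$ attain $M_n$, and let $\mathbf a$ be the first joint action of $\pi$. Let $Q(s')$ be the expected reward of $\pi$ in stages $1,\dots,n-1$, given $s^1=s'$. This does not depend on $s^0$. Since $Q(s')\le M_{n-1}\le M_n$, the function $\Delta=M_n-Q$ is nonnegative. Also,
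$$\sum_{s'}T(s'\mid s^*,\mathbf a)\Delta(s')=R(s^*,\mathbf a)\le1.$$
By mixing, the same sum with any $s$ in place of $s^*$ is at most $1/\delta$. Hence
$$V_\pi(s,n)=R(s,\mathbf a)+M_n-\sum_{s'}T(s'\mid s,\mathbf a)\Delta(s')\ge M_n-1/\delta.\qquad\square$$

**Proof of Theorem 1.** Split the horizon into $\lceil h/r\rceil$ blocks, all of length $r$ except possibly the last. Given the full history at the start of a block of length $n$, a policy with periodic revelation acts in that block as an ordinary policy. It earns at most $M_n$ there. The policy of Lemma 1, started anew in each block, earns at least $M_n-1/\delta$ and uses at most $r-1$ observations. This proves the first claim.

The same two arguments give
$$M_n+M_{n'}-1/\delta\le M_{n+n'}\le M_n+M_{n'}.$$
Thus $M_n$ is subadditive and $M_n-1/\delta$ is superadditive. By Fekete's lemma, $M_n/n$ has a limit $g$, and $gn\le M_n\le gn+1/\delta$. Finally, $M_h-1/\delta\le V^*(h)\le M_h$. $\square$

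## B Soundness

**Proof of Lemma 2.** Suppose there is no lie or alarm in stages $u,\dots,t-1$. We claim that:

1. The two transcripts have the same labels and pointers up to stage $t$.
2. For $u\le w\le t$, the state $s^w$ issues $\tau_1^w$ and $\tau_2^w$.
3. In these records, each transcript pointer $w\ne\bot$ is represented by the handle $(\alpha_w,f_{\alpha_w}(\tau_1^w),f_{\alpha_w}(\tau_2^w))$.

This holds for $t=u$. For the induction step, suppose stage $t$ also has no lie or alarm. The current tickets are then the issued ones. A fetch of a fresh record returns its issued tickets. A fetch through $\bot$ returns equal labels, by (A2). So the environment and both transcripts apply the same rule to the same labels. Handles are copied along with their pointers, and the handle for $t$ has the stated form. This proves the claim, and with it the first assertion.

For the second assertion, condition as in the lemma. At stage $t+1$, the keepers observe $x_t$ and $y-x_t$. The mask $x_t$ is uniform and independent of $y$, the past and all keys taken together. So, given the keys, each keeper's shares are independent and uniform. Each keeper's observation sequence is therefore independent of $(\alpha_t)_{t\ge u}$.

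Let $E_i$ be the following event: keeper $i$ lies in $I$, and at its first lie it submits the correct current ticket and a wrong ticket for a fresh record $w$, with the same fingerprint under $\alpha_w$ as $\tau_i^w$. The keeper's observations determine the stage of this lie, the record $w$ and both tickets. Given them, $\alpha_w$ is uniform. Hence
$$\Pr(E_i)\le\tfrac14\Pr(\text{keeper }i\text{ lies in }I)\le\tfrac14\Pr(I\text{ is not clean}).$$

Suppose $I$ contains a lie but no alarm. The claim applies at the earliest lie. That lie passes (A1) and (A3), so $E_1$ or $E_2$ occurs. Therefore
$$\Pr(I\text{ is not clean})\le\Pr(I\text{ contains an alarm})+\tfrac12\Pr(I\text{ is not clean}).\qquad\square$$

## C The Number of Clusters

**Proof of Lemma 3.** Extend the policy arbitrarily beyond the horizon. Independently of the past, a full round has level $i$ and commits with probability at least
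$$\tfrac14\left(\tfrac34\right)^i(1-\gamma)^{c_0(i+1)}\ge\tfrac29\left(\tfrac23\right)^i.$$
The expected number of rounds until this happens is at most $w_i=\frac92(\frac32)^i$.

First wait for the current round to end, and then for a committed round of level $j$. From then on, the cells of registers $0,\dots,j$ are fresh. These registers therefore evolve as specified, although the trees they initially hold may be arbitrary.

For $i\le j$, let $e_i$ be the largest expected number of rounds until the next delivery at level $i$, over all register contents. Then $e_0\le w_0$. For $i\ge1$, wait for two deliveries at level $i-1$. Either a delivery at level $i$ has occurred in the meantime, or register $i-1$ is full. In the latter case, the next committed round of level $i$ delivers. So $e_i\le2e_{i-1}+w_i$, and
$$e_i\le2^i\sum_{k\ge0}w_k2^{-k}=18\cdot2^i.$$

Now wait successively for deliveries at levels $1,2,\dots,j$. We claim that after the awaited delivery at level $i$, all later deliveries at level $i$ are proper trees of height $i$, and that their leaves come in order of delivery.

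This property holds for the leaves delivered at level 0. The awaited delivery at level $i$ empties register $i-1$. By induction, that register afterwards receives only proper trees of height $i-1$, in order. Each is used at most once, and a join puts the older tree on the left. The claim follows.

One more delivery at level $j$ is thus proper. The expected total number of rounds is at most
$$1+w_j+\sum_{i=1}^je_i+e_j\le60\cdot2^j.$$
Given the past, each round has expected length $1/\gamma$. Wald's identity completes the proof. $\square$

**Proof of Lemma 4.** Put $N=2^j$ and $n=120N/\gamma$. Let $I$ be an interval of $n$ stages starting at $u$, and condition on $s^0,\dots,s^u$. Consider the keeper $i$ with $K$ clusters. By App. B, its shares after stage $u$ are independent and uniform, and independent of the public coins.

Let $E$ be the event that the round in Lemma 3 ends within $I$. By Markov's inequality, $\Pr(E)\ge1/2$.

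In a full round of level $j$, the probe's final fetch occurs a fixed number of stages after the start, at most $c_0(j+1)$. By incrementality, the keeper's answer is determined by the starting stage, its cluster at that stage, and the observations since then. Fix all of these except the $j$ direction bits used by the probe. The share in the answer is then given by a *table*
$$F:\{0,1\}^j\to\mathbb F_q^{m-1}.$$
All such tables belong to a family, determined by the policy, of size at most $nK|\mathcal O_i|^{c_0(j+1)}$.

Call a table *lucky* if there are addresses $z_1<\dots<z_{N/2}$, in lexicographic order, and stages $u<t_1<\dots<t_{N/2}$ in $I$, such that $F(z_k)$ is the share observed at stage $t_k$ for every $k$. There are at most $2^N$ choices of addresses and $2^n$ choices of stages. Our choice of $q$ gives $q^{N/2}\ge2^{n+3N}$. So a fixed table is lucky with probability at most
$$2^{N+n}q^{-N/2}\le2^{-2N}.$$
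Since $K\le2^N$, some table in the family is lucky with probability at most $n|\mathcal O_i|^{c_0(j+1)}2^{-N}$. This is at most $1/4$ for large $j$.

Thus, with probability at least $1/4$, the event $E$ holds and no table is lucky. The leaves of the delivered tree were created in increasing order. The table used in its probe is therefore wrong at more than half of the addresses.

For any given round, consider the event that it is the round of Lemma 3, that it ends within $I$, and that no table is lucky. This event, the round's tree and its table are all determined without the direction bits of that round's probe. Those bits remain uniform. Hence the keeper lies in $I$ with probability at least $1/8$. Lemma 2, averaged over the public coins, gives an alarm with probability at least $1/16$. $\square$

## D The Cost of Upper Bounds

### Proof of Lemma 5

The following notions depend only on the public coins, whether or not the keepers are honest.

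A *settlement of level $j$* is a round whose coins schedule the pay label of phase $j$. Its *opening round* is the last earlier round whose coins schedule the closing commit of phase $j$. Its *episode* runs from the start of the opening round to the scheduled pay stage. If there is no opening round, the episode starts at stage 0. The settlement is *ripe* if its episode, apart from the opening round, schedules at least $N_j$ advancing commits of phase $j$.

Let $X_h$ be the sum of the values $v_j$ over all ripe settlements whose pay stage is before $h$.

**Claim 1.** $\mathbb E[X_h]/h\to\sum_j\mu_jv_j$.

*Proof.* A settlement of level $j$ is ripe exactly when there are at least $N_j-1$ earlier rounds that advance $G_j$, and none of the last $N_j-1$ of them closes it. The coins of different rounds are independent and identically distributed. So the probability that round number $k$ is a ripe settlement of level $j$ tends to $2\mu_j$ as $k\to\infty$.

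The number of rounds before stage $h$ differs from $h/2$ by $o(h)$ in expectation. The contribution of level $j$ to $\mathbb E[X_h]/h$ thus tends to $\mu_jv_j$. It is always at most $\theta_j^{\rm pay}$, which is summable. Dominated convergence proves the claim. $\square$

The public coins tell the players which game each input and output belongs to. Honest keepers and optimal play in each game therefore earn $\mathbb E[X_h]/8$. We show that no policy earns more. Fix a policy, and let $Y$ be the number of alarms before stage $h$.

**Claim 2.** *The expected number of payments at unscheduled stages is at most $3\,\mathbb E[Y]$.*

*Proof.* Condition on the public coins, and consider one round, truncated at the horizon. Its first issued label is a start label. If the round is clean, it follows an open run, so a pay label occurs only when scheduled.

After a pay label, the issued labels are idle for the rest of the round unless (A1) is raised. Hence the round has at most one more payment than it has alarms. Its number of unscheduled payments is thus at most its number of alarms plus the indicator that it is not clean. Apply Lemma 2 and sum over the rounds. $\square$

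**Claim 3.** *Condition on the public coins, and fix a settlement of level $j$. The probability that its episode is clean and ends in a payment is at most $v_j$ if it is ripe, and zero otherwise.*

*Proof.* Let $u'$ be the first stage after the opening round, or 0 if there is none. Condition also on $s^0,\dots,s^{u'}$.

Suppose the episode is clean. The opening round has emptied registers $0,\dots,j$ and stored them in fresh cells. If there is no opening round, the root is nil. From $u'$ until the pay stage, no round goes beyond phase $j$. The pointer to register $j+1$ is copied but never followed. The program therefore runs new copies of $G_0,\dots,G_j$ correctly, including exactly one copy of $G_j$. That copy halts only if the settlement is ripe.

The copies use disjoint sets of private coins, determined by the public coins. The outputs of a copy depend only on its own private coins. Fix all private coins except those of the copy of $G_j$.

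In this correct execution, each player's observations are a function of its own question in $G_j$. The policy therefore defines two non-communicating strategies for $G_j$, with the announcement made before the questions. They win with probability at most $v_j$. On a clean episode, the actual execution coincides with this one, and a payment requires a win. $\square$

**Claim 4.** *The expected number of payments at scheduled stages is at most $\mathbb E[X_h]+4\,\mathbb E[Y]$.*

*Proof.* Let $Q_t$ be the number of episodes that contain stage $t$. By Claim 3 and Lemma 2, the expected number of these payments is at most
$$\mathbb E[X_h]+2\sum_{t<h}\mathbb E\big[\mathbf 1\{\text{alarm at }t\}\,Q_t\big].$$

The round containing $t$ is a settlement of at most one level. A later settlement of level $j$ has $t$ in its episode only if it is the first later round that closes $G_j$. That round is a settlement of level $j$ with probability $\theta_j^{\rm pay}/\theta_j^{\rm cl}$, independently of everything up to stage $t$. By (1),
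$$\mathbb E[Q_t\mid s^0,\dots,s^t]\le1+\sum_{j\ge0}2^{-1-2^j}\le2.$$
These states determine whether there is an alarm at $t$, so the claim follows. $\square$

By Claims 2 and 4, the value of the policy is at most
$$\tfrac18\big(\mathbb E[X_h]+7\,\mathbb E[Y]\big)-\mathbb E[Y]\le\tfrac18\mathbb E[X_h].$$
Hence $V^*(h)=\mathbb E[X_h]/8$, and Claim 1 proves Lemma 5. $\square$

### Proof of Theorem 3

Let $\nu$ be a polynomial-time function that takes every natural number as a value infinitely often on even arguments. Let $\mathcal L$ consist of the pairs $(j,1^n)$ such that $j$ is even and Turing machine number $\nu(j)$ does not accept $j$ within $4^n$ steps. Then $\mathcal L\in\mathrm{EXP}$, and we use its Dec-POMDP.

No machine decides from $j$ whether $v_j=1$ in time $O(2^{n_j})$. Such a machine would halt within $4^{n_j}$ steps for all large $j$. It would then be wrong at every large even $j$ for which $\nu(j)$ is its number.

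For large $j$, we have $N_j\le2^{2^j}$. By (1) and the inequality $(1-x)^{1/x}\ge1/4$ for $0<x\le1/2$, it follows that $\theta_j^{\rm pay}/8\le\mu_j\le\theta_j^{\rm pay}/2$. Hence there are integers $j_0$ and $C_1$ such that
$$\mu_j\ge2^{-C_12^j}\qquad\text{and}\qquad\sum_{i>j}\mu_i\le\mu_j/8\qquad\text{for all }j\ge j_0.\tag{2}$$

**Part 1.** Put $\varepsilon_j=2^{-C_12^j-7}$, and suppose $|\tilde g-g|\le\varepsilon_j$. For $j_0\le k\le j$, Lemma 5 and (2) give
$$\frac1{\mu_k}\Big(8\tilde g-\sum_{i<k}\mu_iv_i\Big)\in\Big[v_k-\tfrac1{16},\ v_k+\tfrac3{16}\Big].$$
Comparing with $3/4$ determines $v_k$ from the earlier values. The values below $j_0$ are constants.

The probabilities $\theta$ and the numbers $N_i$ are found by simulating the label rules. So the rationals $\mu_0,\dots,\mu_j$ can be computed exactly in time $2^{O(2^j)}$, which is polynomial in $n_j$.

An algorithm as in Part 1 would therefore find $v_j$ in time $O(2^{\varepsilon_j^{-c}})+\mathrm{poly}(n_j)$. For $c=1/(2\kappa C_1)$, this is $O(2^{n_j})$, a contradiction.

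**Part 2.** Let $j\ge j_0$ be the least odd number with $n_j>d+1$. Then $v_j=1/2$ and $2^j=O(\log d)$. Private coins are part of the state. With delay $d$, player 1 therefore learns the secret bit of $G_j$ before it has to guess.

Let player 1 pass and guess correctly in $G_j$, with honest keepers and unchanged play in the other games. By Claim 1, with $v_j$ replaced by 1,
$$\liminf_{h\to\infty}\frac{W_d(h)}h\ge g+\frac{\mu_j}{16}.$$
By (2), $\mu_j/16\ge d^{-C}$ for a constant $C$ and all $d\ge2$. $\square$
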